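# Optimal PAC Prediction Sets for Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction set for meta learning should cover most labels in most future tasks while staying small. Park, Dobriban, Lee and Bastani gave an algorithm with the first property. We give an algorithm with the same distribution-free guarantee whose sets are never larger, and we prove that it is optimal in two senses. First, as the number of calibration tasks grows, it reaches the best threshold available to any valid rule based on the scores, for every task distribution and every number of examples per task. When mixtures of the score distributions are identifiable, this is the oracle threshold already with four examples per task, and three do not suffice in general. Second, its worst-case conservativeness is asymptotically minimax, including the leading constant. We also give tight convergence rates in two examples.

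## 1 Introduction

A predictor that is adapted to a new hospital or region needs a measure of uncertainty that is reliable there. Park et al. [1] formalize this as the *meta-PAC* (mPAC) guarantee: with probability $1-\delta$ over calibration, the prediction set has error at most $\varepsilon$ on a fraction $1-\alpha$ of tasks. Their main theorem states that their algorithm, Meta-PS, is mPAC.

That theorem does not address the size of the sets. Meta-PS first certifies each calibration task separately, which takes many examples per task. For $\varepsilon=\alpha=0.1$ it returns the whole label space if each task has at most 28 calibration examples, however many tasks there are.

We determine how small mPAC sets can be, given $N$ calibration tasks with $n$ examples each. Our algorithm, Meta-Opt, has the following properties.

- It is mPAC, and on every dataset its sets are contained in those of Meta-PS (Theorem 1).
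- For every $n$ and every task distribution, as $N\to\infty$ it reaches the largest threshold that a valid score-based rule can reach (Theorem 2).
- Under an identifiability condition, it reaches the oracle with $n=4$, whatever $\varepsilon$ and $\alpha$ are. It does not know the model and stays valid if the condition fails. In continuous models, rules that test one threshold at a time miss the oracle for every $n$ (Theorems 3 and 4).
- In the worst case it attains the exact asymptotic minimax constant, at every relative growth of $n$ and $N$ (Theorem 5).

## 2 Related Work

**Prediction sets across tasks.** Coverage on average over a new task is studied in [2, 3]. Lee et al. [4] also control the second moment of the conditional error. Duchi et al. [5] cover a fraction of a finite sample from a new environment, and Humbert et al. [6] analyze quantiles of quantiles in federated learning. We keep the guarantee of [1] and ask for optimal sets.

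**Binomial mixtures.** At one threshold, the error counts of the tasks form a binomial mixture. Confidence bounds for its mixing law appear in [7–10]. Our algorithm borrows the principle of optimizing over all mixing laws within a confidence band [7, 8, 11], and the ordered scan over thresholds from [12].

The order $\max\{1/n,(n\log N)^{-1/2}\}$ is known for Wasserstein estimation in several ranges [13, 14]. Lin et al. [15], building on work of Zhang and Amini, show that it governs threshold functionals under a margin condition. This is the closest work to Theorem 5. We also use polynomial approximation, moment matching and a common background law. What we add is the exact constant for the mPAC problem, with no margin condition.

**Mixtures from grouped observations.** Vandermeulen and Scott [16] show that a finite mixture with linearly independent components is determined by groups of four observations. This is the closest work to Theorem 3. We allow a continuum of components and obtain finite-sample bounds. Our proof adapts the flat-extension idea from moment problems [17].

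## 3 Background

### 3.1 PAC Prediction Sets

A score function $f:\mathcal X\times\mathcal Y\to[0,\infty)$ and a threshold $\tau\ge0$ define the set $F_\tau(x)=\{y:f(x,y)\ge\tau\}$. Its error is $\mathbb P\{f(X,Y)<\tau\}$. A larger threshold gives a smaller set at every $x$, so we compare methods by their thresholds.

### 3.2 Meta Learning

A task $\theta$ is drawn at random, and a set $A$ of $t$ examples from it yields an adapted score function $f^A$. Let $\mu$ be the law of $f^A(X,Y)$ given $(\theta,A)$, and let $\Pi$ be the law of the random measure $\mu$.

Each of $N$ independent calibration tasks supplies an adaptation set and $n$ further examples. Thus $\mu_1,\dots,\mu_N$ are i.i.d. from $\Pi$, and given $\mu_i$ the scores $V_{i1},\dots,V_{in}$ are i.i.d. from $\mu_i$.

**Definition 1** ([1]). An estimator $\tilde\tau$ is *$(\varepsilon,\alpha,\delta)$-mPAC* if
$$\mathbb P\big\{\Pi\big(\mu[0,\tilde\tau)\le\varepsilon\big)\ge1-\alpha\big\}\ge1-\delta .$$

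Meta-PS can be written with order statistics. Let $j_0$ and $l_0$ be the largest nonnegative integers with
$$\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le j_0\}\le\alpha/2,\qquad \mathbb P\{\mathrm{Bin}(N,\alpha/2)\le l_0\}\le\delta .$$
Let $\tau_i$ be the $(j_0+1)$-th smallest score of task $i$. The output $\tau_{\rm PS}$ is the $(l_0+1)$-th smallest $\tau_i$. It is $0$ if $j_0$ or $l_0$ does not exist.

## 4 Optimal Meta PAC Prediction Sets

### 4.1 Setup and Problem

**Setup.** Throughout, $\varepsilon,\alpha\in(0,1/2]$ and $\delta\in(0,1/4]$. A *rule* is an estimator that depends only on the scores $V_{ij}$. It is *valid* if it is mPAC for every $\Pi$. Every $\Pi$ arises from some learning problem, for instance with $f^A(x,y)=x$.

Write $R_\tau=\mu[0,\tau]$, with $R_\infty=1$. The *oracle threshold* is
$$\tau^*(\Pi;\varepsilon,\alpha)=\min\{\tau\ge0:\Pi(R_\tau\ge\varepsilon)\ge\alpha\}.$$
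It is the $\alpha$-quantile over tasks of the $\varepsilon$-quantile of the score. We omit arguments that are clear from context.

**Lemma 1.** *A rule $\tilde\tau$ is valid if and only if $\mathbb P\{\tilde\tau\le\tau^*(\Pi)\}\ge1-\delta$ for every $\Pi$.*

**Problem.** We seek a valid rule that comes as close to $\tau^*$ as possible. The scores of one task have law $\Pi^{(n)}=\int\mu^{\otimes n}\,d\Pi$, so even infinitely many tasks reveal only $\Pi^{(n)}$. This motivates the *attainable threshold*
$$\tau^*_n(\Pi)=\inf\{\tau^*(Q):Q^{(n)}=\Pi^{(n)}\},$$
where $Q$ ranges over all laws of random probability measures on $[0,\infty)$.

### 4.2 Algorithm

**Joint fit.** Let $D(Q)$ be the supremum distance between the distribution function of $Q^{(n)}$ and the empirical distribution function of the $N$ vectors $(V_{i1},\dots,V_{in})$. Lower orthants have VC dimension $n$, so $\mathbb E D(\Pi)\le C_0\sqrt{n/N}$ for a universal constant $C_0$ [18, Theorem 8.3.23]. Put
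$$r_1=\sqrt{\frac{\log(8/\delta)}{2N}},\qquad r_2=C_0\sqrt{\frac nN}+r_1,\qquad \mathcal Q=\Big\{Q:D(Q)\le r_2+\inf_{Q'}D(Q')\Big\}.$$

**Count fit.** The joint fit is weak when $n$ is large relative to $N$. We therefore also use the counts $K_i(\tau)=\#\{j:V_{ij}\le\tau\}$. For $1\le j\le n$ and a law $G$ on $[0,1]$, let
$$B_j(p)=\mathbb P\{\mathrm{Bin}(n,p)\ge j\},\qquad q_j(G)=\int B_j\,dG,\qquad \hat q_j(\tau)=\frac{\#\{i:K_i(\tau)\ge j\}}N .$$
Let $\mathcal G_0=\{G:G[\varepsilon,1]\ge\alpha\}$.

> **Algorithm 1 (Meta-Opt).**
> 1. $\tau_{\rm joint}\gets\inf\{\tau^*(Q):Q\in\mathcal Q\}$.
> 2. $\tau_{\rm count}\gets\min\{\tau\ge0:\ \|\hat q(\tau)-q(G)\|_\infty\le r_1\text{ for some }G\in\mathcal G_0\}$.
> 3. Return $\hat\tau=\max\{\tau_{\rm joint},\tau_{\rm count},\tau_{\rm PS}\}$.

Step 1 commutes with increasing homeomorphisms of $[0,\infty)$. It therefore selects $0$ or an observed score according to the ordering of these numbers, and is measurable. The minimum in Step 2 exists because $\hat q$ is a right-continuous step function and the point mass at $1$ fits at the largest score.

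### 4.3 Theory

All proofs are in the appendices. The first result strengthens the main theorem of [1].

**Theorem 1.** *For all $n$ and $N$, the estimator $\hat\tau$ is $(\varepsilon,\alpha,\delta)$-mPAC for every task distribution, and $\hat\tau\ge\tau_{\rm PS}$ on every dataset.*

**Optimality for each task distribution.** No valid rule can do better in the limit of many tasks.

**Theorem 2.** *Fix any $n\ge1$ and any $\Pi$.*

*(a) Every valid rule satisfies $\mathbb P\{\tilde\tau\le\tau^*_n(\Pi)\}\ge1-\delta$ for every $N$.*

*(b) Almost surely, $\liminf_{N\to\infty}\hat\tau\ge\tau^*_n(\Pi)$.*

**Reaching the oracle.** Call $\Pi$ *$m$-identifiable* if $v\in L^2(\Pi)$ and $\int v(\mu)\,\mu^{\otimes m}\,d\Pi=0$ imply $v=0$. For $m=1$, this holds whenever the score laws lie in a family whose mixtures are identifiable in the classical sense.

For comparison, call a rule *threshold-wise* if, for each $\tau$, the event $\{\tilde\tau>\tau\}$ is contained in an event $E_\tau$ that depends only on $K_1(\tau),\dots,K_N(\tau)$ and has probability at most $\delta$ whenever $\tau^*\le\tau$. This class contains Meta-PS and every valid quantile of quantiles. It also contains every ordered scan that uses a level-$\delta$ confidence bound for binomial mixtures.

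**Theorem 3.** *Let $m\ge1$.*

*(a) If $\Pi$ is $m$-identifiable and $n\ge2m+2$, then $\tau^*_n(\Pi)=\tau^*(\Pi)$.*

*(b) For all $\varepsilon$ and $\alpha$, some $m$-identifiable $\Pi$ has $\tau^*_{2m+1}(\Pi)<\tau^*(\Pi)$.*

*(c) Suppose that $\mu$ is almost surely atomless and that $R_{\tau^*}$ has an atomless law. For every $n$ there is $\tau_0<\tau^*$ such that every threshold-wise rule satisfies $\mathbb P\{\tilde\tau\le\tau_0\}\ge1-\delta$ for every $N$.*

There is also a finite-sample bound. A *linear functional* is a function $L(\mu)=\int_{[0,\infty]}R_s\,d\lambda(s)$, where $\lambda$ is a finite signed measure. Write $\|L\|_*$ for the total variation of $\lambda$, and $\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$.

**Theorem 4.** *Let $n\ge4$. For every $\Pi$, with probability at least $1-\delta$, we have $\hat\tau\ge\tau$ for every $\tau$ that admits linear functionals $M,W$ with*
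$$\|1+(R_\tau-\varepsilon)M\|_\Pi+\|M-W^2\|_\Pi+\sqrt{3r_2}\,\big(1+3\|M\|_*+\|W\|_*^2\big)<\sqrt\alpha .\tag{1}$$

Intuitively, $M$ approximates $1/(\varepsilon-R_\tau)$ on tasks with small error, and $W$ certifies that $M$ is nonnegative. Both relations are quadratic in $\mu$. Their mean squared residuals can therefore be estimated from four examples per task.

**Optimality in the worst case.** Fix $\alpha'\in(0,\alpha)$. The *slack* of an estimator is the infimum of those $\eta\in(0,\varepsilon)$ for which
$$\mathbb P\{\tilde\tau\ge\tau^*(\varepsilon-\eta,\alpha')\}\ge1-\delta\tag{2}$$
holds in every learning problem. It is $\varepsilon$ if there is no such $\eta$.

Two quantities determine the optimal slack. Let $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, and define $d=d(n,N)\in[0,n]$ by
$$nI(d/n)=\min\{\tfrac12\log N,\ n\log2\}.$$
Then $d\sim\sqrt{n\log N}$ if $\log N=o(n)$, and $d=n$ exactly when $N\ge4^n$.

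Call $\Delta\ge0$ *feasible* if there are real random variables $\xi_0,\xi_1$ whose characteristic functions agree on $[-1,1]$ and which satisfy $\mathbb P\{\xi_0\ge\Delta\}\ge\alpha$ and $\mathbb P\{\xi_1>0\}\le\alpha'$. Let $\kappa=\kappa(\alpha,\alpha')$ be the supremum of the feasible values.

**Theorem 5.** *Fix $\varepsilon,\alpha,\alpha',\delta$. Let $n,N\to\infty$ at any relative speed, with $t=o(n)$. The slack of $\hat\tau$ is*
$$(\kappa+o(1))\,\frac{\sqrt{\varepsilon(1-\varepsilon)}}{d(n,N)} .$$
*No estimator that is mPAC in every learning problem has a smaller leading constant, even if it uses the raw examples and the adaptation sets. Moreover $0<\kappa<\infty$, and $\kappa\sim2\log\frac1{\alpha-\alpha'}$ as $\alpha'\uparrow\alpha$.*

The proof shows that $N$ tasks are worth $(1+o(1))d$ exactly known moments of the task error. Lemmas 2 and 3 give the two directions with the same exponent. Neither loses a power of $n$, which is why $N$ may grow arbitrarily slowly.

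## 5 Examples

Here $n\ge4$ and the levels are fixed, and constants may depend on them. The algorithm is not told which model holds.

### 5.1 Finitely Many Task Types

**Setup.** Let $\Pi$ be supported on finitely many linearly independent score laws. Then $\Pi$ is 1-identifiable.

**Proposition 1.** *There are $C,c>0$, depending on $\Pi$, such that for large $N$,*
$$\mathbb P\{\hat\tau\ge\tau^*(\varepsilon-CN^{-1/4},\alpha)\}\ge1-\delta .$$
*If the laws are atomless and no set of types has weight exactly $\alpha$, then for large $N$ every valid rule has $\mathbb P\{\tilde\tau\ge\tau^*(\varepsilon-cN^{-1/4},\alpha)\}\le2\delta$.*

The exponent arises from splitting one type into two, as in overfitted mixtures [19].

### 5.2 Gaussian Shifts on an Unknown Scale

**Setup.** Let the score be $T(\vartheta+Z)$. Here $Z$ is standard normal, $T:\mathbb R\to(0,\infty)$ is continuous and strictly increasing, and the task parameter $\vartheta$ has an arbitrary law. The model is 1-identifiable because the Gaussian characteristic function has no zeros. If the law of $\vartheta$ is atomless, Theorem 3(c) shows that every threshold-wise rule stays away from the oracle.

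**Proposition 2.** *There are $C,c>0$, independent of $T$ and of the law of $\vartheta$, with the following properties for large $N$. The estimator $\hat\tau$ satisfies (2) throughout this model with $\eta=C/\sqrt{\log N}$. Even if $T$ is known, no rule satisfies both $\mathbb P\{\tilde\tau\le\tau^*\}\ge1-\delta$ and (2) throughout the model with $\eta=c/\sqrt{\log N}$.*

Thus distribution-free validity costs only a constant factor here, compared with knowing the model.

## 6 Conclusion

Meta-Opt keeps the mPAC guarantee, is asymptotically optimal among score-based rules for each task distribution, and attains the exact minimax constant. Our results are statistical. We do not give a polynomial-time implementation of the joint fit, and we have not evaluated the method on data. As in [1], tasks must be i.i.d.

## A Proofs of Lemma 1 and Theorem 1

Write $\mathbf e_x$ for the point mass at $x$, and $G_\tau$ for the law of $R_\tau$. Then $\mathbb P\{K_i(\tau)\ge j\}=q_j(G_\tau)$. We use the DKW inequality [20]: the empirical distribution function of $N$ i.i.d. real variables has supremum error above $x$ with probability at most $2e^{-2Nx^2}$.

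**Proof of Lemma 1.** Let $\tau\le\tau^*$. The event $\{\mu[0,\tau)>\varepsilon\}$ is the increasing union of the events $\{R_s>\varepsilon\}$ over $s<\tau$. Each of these has probability below $\alpha$. This proves sufficiency.

Conversely, define $\Pi_a$ by drawing $\mathbf e_0$ with probability $a$, and otherwise $(1-a)\mu+a\mathbf e_0$ with $\mu\sim\Pi$. Under $\Pi_a$, every threshold above $\tau^*(\Pi)$ has error above $\varepsilon$ with probability above $\alpha$. A valid rule therefore exceeds $\tau^*(\Pi)$ with probability at most $\delta$ under $\Pi_a$. As $a\to0$, the law of the scores converges in total variation to their law under $\Pi$. ∎

**Proof of Theorem 1.** We bound the probability that each of the three thresholds exceeds $\tau^*$.

By McDiarmid's inequality, $\mathbb P\{D(\Pi)>r_2\}\le e^{-2Nr_1^2}=\delta/8$. Outside this event, $\Pi\in\mathcal Q$ and $\tau_{\rm joint}\le\tau^*$.

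Since $G_{\tau^*}\in\mathcal G_0$, DKW applied to the counts $K_i(\tau^*)$ gives $\mathbb P\{\tau_{\rm count}>\tau^*\}\le\delta/4$.

For Meta-PS we may assume that $j_0$ and $l_0$ exist. A task with $R_{\tau^*}\ge\varepsilon$ has $\tau_i\le\tau^*$ with conditional probability at least $1-\alpha/2$. Hence $\mathbb P\{\tau_i\le\tau^*\}\ge(2-\alpha)\alpha/2$. The function $S(u)=\mathbb P\{\mathrm{Bin}(N,u)\le l_0\}$ is the survival function of the $\mathrm{Beta}(l_0+1,N-l_0)$ law. It is log-concave with $S(0)=1$, so
$$\mathbb P\{\tau_{\rm PS}>\tau^*\}\le S\big((2-\alpha)\alpha/2\big)\le S(\alpha/2)^{2-\alpha}\le\delta^{3/2}\le\delta/2 .$$
The three bounds sum to less than $\delta$, and Lemma 1 applies. The inequality $\hat\tau\ge\tau_{\rm PS}$ holds by construction. ∎

## B Proof of Theorem 2

(a) If $Q^{(n)}=\Pi^{(n)}$, the scores have the same law under $Q$ and $\Pi$. Lemma 1 gives $\mathbb P_\Pi\{\tilde\tau>\tau^*(Q)\}\le\delta$. Now let $\tau^*(Q)$ decrease to $\tau_n^*(\Pi)$.

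(b) By the Glivenko–Cantelli theorem, $D(\Pi)\to0$ almost surely. Fix such an outcome, and suppose that $\liminf\tau_{\rm joint}<\tau<\tau_n^*(\Pi)$. Along a subsequence there are $Q_N\in\mathcal Q$ with $Q_N(R_\tau\ge\varepsilon)\ge\alpha$. The distribution functions of $Q_N^{(n)}$ and $\Pi^{(n)}$ differ by at most $r_2+2D(\Pi)\to0$.

View each $Q_N$ as a law on the compact space of probability measures on $[0,\infty]$, and pass to a weak limit $Q$. The map $Q\mapsto Q^{(n)}$ is weakly continuous, so $Q^{(n)}=\Pi^{(n)}$. In particular, $\mu\{\infty\}=0$ almost surely under $Q$.

The set $\{\mu:\mu[0,\tau]\ge\varepsilon\}$ is closed, so $Q(R_\tau\ge\varepsilon)\ge\alpha$ by the portmanteau theorem. Thus $\tau^*(Q)\le\tau<\tau_n^*(\Pi)$, a contradiction. ∎

## C Proof of Theorem 3

(a) Let $Q^{(n)}=\Pi^{(n)}$. We assume nothing else about $Q$. Let $\mathcal P_l$ be the span of the products $R_{s_1}\cdots R_{s_l}$ with $s_i\in[0,\infty]$. Elements of $\mathcal P_n$ have equal means under $\Pi$ and $Q$. Since $n\ge2m+2$,
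$$\|P\|_\Pi=\|P\|_Q\qquad\text{for all }P\in\mathcal P_{m+1}.\tag{3}$$
By $m$-identifiability, $\mathcal P_m$ is dense in $L^2(\Pi)$. The identity map on $\mathcal P_m$ therefore extends to an isometry $U:L^2(\Pi)\to L^2(Q)$.

Fix $R=R_\tau$ and $P\in\mathcal P_m$. Choose $P_l\in\mathcal P_m$ with $P_l\to RP$ in $L^2(\Pi)$. Applying (3) to $RP-P_l$ shows that $P_l\to RP$ in $L^2(Q)$ too. Hence $U(RP)=R\,U(P)$. Since $R$ is bounded, continuity gives $U(Rv)=R\,U(v)$ for all $v\in L^2(\Pi)$.

By induction, $U(R^k)=R^k$ for every $k$. Therefore
$$\mathbb E_QR^k=\langle U(R^k),U(1)\rangle_Q=\mathbb E_\Pi R^k .$$
So every $R_\tau$ has the same law under $Q$ and $\Pi$, and $\tau^*(Q)=\tau^*(\Pi)$.

For the other two parts we use a standard fact. *If $G$ has more than $n/2$ support points in $(0,1)$, then its vector of first $n$ moments is interior to the set of all such vectors for laws on $[0,1]$.* Otherwise a supporting hyperplane gives a nonzero polynomial of degree at most $n$ that is nonnegative on $[0,1]$ and has $G$-integral zero. It has a double zero at each of those support points, which is impossible.

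(b) Let the score equal $1$ with probability $p$ and $2$ otherwise, where $p$ depends on the task. Take a law $G$ with exactly $m+1$ support points, all in $(0,\varepsilon]$, and with $G\{\varepsilon\}>\alpha$. The first $2m+1$ moments of $(G-\alpha\mathbf e_\varepsilon)/(1-\alpha)$ form an interior point.

Hence, if $G'$ is a small enough shift of $G$ to the left, then $G'$ shares its first $2m+1$ moments with $\alpha\mathbf e_\varepsilon+(1-\alpha)G''$ for some law $G''$. The latter mixing law has oracle threshold $1$, whereas $G'$ has oracle threshold $2$. They give the same law to $2m+1$ scores. Finally, the task distribution defined by $G'$ is $m$-identifiable, because its Vandermonde matrix is invertible.

(c) Write $G_{\tau^*}=\alpha G'+(1-\alpha)G''$, where $G'$ and $G''$ are laws and $G'[\varepsilon,1]=1$. The law $G''$ is atomless, so its moment vector is interior. Since $\mu$ is atomless, $\tau^*>0$ and the moments of $G_\tau$ are continuous in $\tau$. Thus, for some $\tau_0<\tau^*$, the law $G_{\tau_0}$ shares its first $n$ moments with some $G\in\mathcal G_0$.

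Define $Q$ by drawing $p\sim G$ and letting the score be $\tau_0$ with probability $p$ and $\tau_0+1$ otherwise. Then $\tau^*(Q)\le\tau_0$, and the counts at $\tau_0$ have the same law under $Q$ and $\Pi$. Hence $\mathbb P_\Pi\{\tilde\tau>\tau_0\}\le\mathbb P_Q(E_{\tau_0})\le\delta$. ∎

## D Proofs of Theorem 4 and Propositions 1 and 2

**Proof of Theorem 4.** Work on the event $D(\Pi)\le r_2$, which has probability at least $1-\delta/8$. For $Q\in\mathcal Q$, the distribution functions of $Q^{(n)}$ and $\Pi^{(n)}$ differ by at most $3r_2$. So the means of any product $R_{s_1}R_{s_2}R_{s_3}R_{s_4}$ under $Q$ and $\Pi$ differ by at most $3r_2$.

Put $P_1=1+(R_\tau-\varepsilon)M$ and $P_2=M-W^2$. Expanding the squares gives
$$\|P_1\|_Q^2\le\|P_1\|_\Pi^2+3r_2(1+2\|M\|_*)^2,\qquad \|P_2\|_Q^2\le\|P_2\|_\Pi^2+3r_2(\|M\|_*+\|W\|_*^2)^2 .$$
If $R_\tau\ge\varepsilon$, then
$$P_1=1+(R_\tau-\varepsilon)W^2+(R_\tau-\varepsilon)P_2\ge1-|P_2| .$$
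Thus $\mathbf 1\{R_\tau\ge\varepsilon\}\le|P_1|+|P_2|$ for every $\mu$. Taking norms in $L^2(Q)$ and using (1) gives $Q(R_\tau\ge\varepsilon)<\alpha$. Hence $\tau^*(Q)>\tau$ for every $Q\in\mathcal Q$. ∎

**Proof of Proposition 1.** *Upper bound.* Denote the types by $\nu_1,\dots,\nu_J$. Their distribution functions are linearly independent, so there are linear functionals $L_a$ with $L_a(\nu_b)=\mathbf 1\{a=b\}$. Let $\alpha_0$ be the largest weight below $\alpha$ of a set of types.

For $\tau<\tau^*(\varepsilon-\eta,\alpha)$, put $w=(\varepsilon-R_\tau)^{-1/2}$ if $R_\tau\le\varepsilon-\eta$, and $w=0$ otherwise. Take
$$W=\sum_aw(\nu_a)L_a,\qquad M=\sum_aw(\nu_a)^2L_a .$$
The first term of (1) is $\Pi(R_\tau>\varepsilon-\eta)^{1/2}\le\sqrt{\alpha_0}$. The second is zero. The third is $O(N^{-1/4}/\eta)$, uniformly in $\tau$. So (1) holds for $\eta=CN^{-1/4}$ with $C$ large.

*Lower bound.* Let $\eta=cN^{-1/4}$ and $\tau=\tau^*(\varepsilon-2\eta,\alpha)$. The types are atomless and finite in number, so $\tau<\tau^*(\varepsilon-\eta,\alpha)$. The types with $R_\tau\ge\varepsilon-2\eta$ have weight at least $\alpha_1$, the smallest weight above $\alpha$ of a set of types.

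Form $Q$ by replacing each type $\mu$ with $R_\tau\in[\varepsilon-2\eta,\varepsilon)$ by the random law $(1+x\phi)\mu$, where
$$\phi=\frac{\mathbf 1_{[0,\tau]}}{R_\tau}-\frac{\mathbf 1_{(\tau,\infty)}}{1-R_\tau}.$$
Here $x$ is a two-valued variable with mean zero that equals $2\eta$ with probability $\alpha/\alpha_1$. For large $N$ we have $x\phi=O(\eta)$ uniformly, so these are probability laws. The replacement changes $R_\tau$ to $R_\tau+x$. Hence $\tau^*(Q)\le\tau$, and $\mathbb P_Q\{\tilde\tau>\tau\}\le\delta$ by Lemma 1.

Because $x$ is centered, $\mathbb E_x\prod_{j\le n}(1+x\phi(v_j))=1+O(\eta^2)$. Thus $dQ^{(n)}/d\Pi^{(n)}=1+O(\eta^2)$, and the relative entropy of $N$ tasks is $O(N\eta^4)=O(c^4)$. For small $c$, Pinsker's inequality gives $\mathbb P_\Pi\{\tilde\tau>\tau\}\le2\delta$. ∎

**Proof of Proposition 2.** Let $\psi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\psi_\omega(x)=\omega\psi(\omega x)$. We bound $L^1$ norms by the inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$.

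*Upper bound.* It suffices to verify (1) for $\tau<\tau^*(\varepsilon-\eta,\alpha')$ in the range of $T$. The function $u(\vartheta)=\varepsilon-R_\tau$ is monotone and 1-Lipschitz.

Let $\chi(u)=\max(u,0)/\max(u,\eta)^{3/2}$. Then $0\le\chi\le\eta^{-1/2}$, and $u\chi(u)^2$ lies in $[0,1]$ and equals $1$ for $u\ge\eta$. Moreover,
$$|u|^{1/2}\,|\chi(u)-\chi(u')|\le2|u-u'|/\eta .\tag{4}$$
For $|u|\le2\eta$, this holds because $\chi$ is $\eta^{-3/2}$-Lipschitz. For $|u|>2\eta$ and $|u-u'|\le|u|/2$, use $|\chi'|\le(|u|/2)^{-3/2}$ between $u$ and $u'$. In the remaining case, use $0\le\chi\le\eta^{-1/2}$.

Let $w=(\chi\circ u)*\psi_\omega$. By (4), $|u|^{1/2}|w-\chi\circ u|\le\zeta:=C_1/(\omega\eta)$. Hence
$$\|1-uw^2\|_\Pi\le\Pi(u<\eta)^{1/2}+2\zeta+\zeta^2\le\sqrt{\alpha'}+2\zeta+\zeta^2 .$$

Next we realize $w$ and $w^2$ as linear functionals. Each has spectrum in $[-2\omega,2\omega]$, and has supremum and total variation $O(1/\eta)$. Define a kernel $g$ by $\hat g(s)=\hat\psi(s/(8\omega))e^{s^2/2}$, so that $\|g\|_1\le e^{C_2\omega^2}$ for $\omega\ge1$. For $v\in\{w,w^2\}$ and $h=g*v$,
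$$v(\vartheta)=\mathbb E\,h(\vartheta+Z)=h(\infty)-\int R_{T(s)}\,dh(s).$$
This gives linear functionals $W$ and $M$, equal to $w$ and $w^2$ on the model, with norms $O(e^{C_2\omega^2}/\eta)$.

Take $\omega=c_1\sqrt{\log N}$ with $c_1$ small, and $\eta=C/\sqrt{\log N}$ with $C$ so large that $\sqrt{\alpha'}+2\zeta+\zeta^2<\sqrt\alpha$. The second term of (1) vanishes and the third tends to zero. So (1) holds for large $N$.

*Lower bound.* By Lemma 4(c) below, some $\Delta>0$ is feasible for the levels $(\alpha,\alpha'/2)$. Let $\xi_0,\xi_1$ witness this, and let $\Pi_i$ correspond to $\vartheta=-\xi_i/\omega$. With $\Phi$ the normal distribution function,
$$\tau^*(\Pi_0;\varepsilon,\alpha)\le T\big(\Phi^{-1}(\varepsilon)-\Delta/\omega\big)<T\big(\Phi^{-1}(\varepsilon-\eta)\big)\le\tau^*(\Pi_1;\varepsilon-\eta,\alpha')$$
when $\omega$ is large and $\eta\omega$ is a small enough constant. A rule with both properties would then distinguish $\Pi_0$ from $\Pi_1$ with both error probabilities at most $\delta$.

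The mean of $T^{-1}(V_{ij})$ over $j$ is sufficient for task $i$. It equals $\vartheta$ plus noise with the $\mathcal N(0,1/n)$ density $\varphi$. The two laws of $\vartheta$ have the same convolution with $\psi_\omega$. So the two laws of this mean are within total variation
$$\|\varphi-\varphi*\psi_\omega\|_1\le C_3e^{-c_2\omega^2}.$$
This is $o(1/N)$ when $\omega$ is a large multiple of $\sqrt{\log N}$, a contradiction. ∎

## E Proof of Theorem 5

Let $b_{n,j}(p)=\binom njp^j(1-p)^{n-j}$ and $\mathcal G_1(\varepsilon')=\{G:G(\varepsilon',1]\le\alpha'\}$. Put $p(z)=\sin^2(z/2)$, and let $z(p)\in[0,\pi]$ be its inverse on $[0,1]$. Polynomials $h$ of degree at most $k$ correspond to even trigonometric polynomials $H=h\circ p$ of degree at most $k$. For $z=x+iy$,
$$|p(z)|+|1-p(z)|=\cosh y,\qquad |p(z)(1-p(z))|=|\sin z|^2/4 .\tag{5}$$

We use the following *growth bound*. If $H$ is a trigonometric polynomial of degree at most $k$, the supremum and $L^1$ norms of $H(\cdot+iy)$ over a period are at most $e^{k|y|}$ times those of $H$. Indeed, $e^{\pm ikz}H(z)$ is a polynomial in $e^{\pm iz}$, and the norms of a polynomial on circles increase with the radius.

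### E.1 Low moments can be estimated

**Lemma 2.** *Let $h=c_0+\sum_{j=1}^nc_jB_j$ have degree at most $k\le n$. For a universal constant $C$,*
$$\sum_{j=1}^n|c_j|\le Ce^{nI(k/n)}\int_0^1|h'| .$$

*Proof.* Write $b_j=b_{n-1,j}$, so that $h'=n\sum_{j=0}^{n-1}c_{j+1}b_j$. For $u\in(0,1)$ and $\phi\in(-\pi,\pi)$, put $\rho=1-u+ue^{i\phi}$ and $p=ue^{i\phi}/\rho$. Then
$$\rho^{n-1}h'(p)=n\sum_jc_{j+1}b_j(u)e^{ij\phi}.$$
Each Fourier coefficient is bounded by the mean modulus, so
$$n|c_{j+1}|\,b_j(u)\le\frac1{2\pi}\int|\rho|^{n-1}|h'(p)|\,d\phi .$$
Multiply by $b_j(u)\sqrt{u(1-u)}$, sum over $j$, and integrate in $u$. This gives
$$n\sum_j|c_{j+1}|\,w_j\le\frac1{2\pi}\iint|\rho|^{n-1}|h'(p)|\sqrt{u(1-u)}\,du\,d\phi,\tag{6}$$
where
$$w_j=\int_0^1b_j(u)^2\sqrt{u(1-u)}\,du=\frac{(n-1)!^2}{(2n)!}\,a_ja_{n-1-j},\qquad a_j=\frac{\Gamma(2j+3/2)}{j!^2}.$$
By Stirling's formula $a_j\asymp4^j$, and so $w_j\ge cn^{-3/2}$ for every $j$.

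Now substitute $p=p(z)$ with $0<x<\pi$. We have $\tan^2(z/2)=e^{i\phi}u/(1-u)$. The function $\tan^2(z/2)$ maps this strip conformally onto $\mathbb C\setminus(-\infty,0]$, and its logarithmic derivative is $2/\sin z$. Together with (5), this gives
$$|\rho|=\frac1{\cosh y},\qquad \sqrt{u(1-u)}=\frac{|\sin z|}{2\cosh y},\qquad du\,d\phi=\frac{dx\,dy}{\cosh^2y}.$$
Since $H'(z)=h'(p)\sin(z)/2$, the right side of (6) equals
$$\frac1{2\pi}\iint\frac{|H'(x+iy)|}{\cosh^{n+2}y}\,dx\,dy\ \le\ C\int_0^1|h'|\cdot\int_{\mathbb R}\frac{e^{ky}}{\cosh^{n+2}y}\,dy,$$
where the inequality is the growth bound.

Put $a=(n+k)/2$ and $b=(n-k)/2$. The substitution $v=1/(1+e^{-2y})$ turns the last integral into $2^{n+1}\Gamma(a+1)\Gamma(b+1)/\Gamma(n+2)$. We have $\Gamma(x+1)\asymp(x/e)^x\sqrt{1+x}$ for $x\ge0$, and $2^na^ab^b/n^n=e^{nI(k/n)}$. The integral is therefore at most $Cn^{-1/2}e^{nI(k/n)}$. The factors $n^{-1/2}$ on the two sides of (6) cancel. ∎

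### E.2 High moments can be hidden

**Lemma 3.** *Let $1\le k<n$, and let the laws $G_0,G_1$ on $[0,1]$ share their first $k$ moments. There is a measure $\nu$ on $[0,1]$, of positive mass at most $10e^{-nI(k/n)}$, such that*
$$\Big|\int b_{n,j}\,d(G_0-G_1)\Big|\le\int b_{n,j}\,d\nu\qquad\text{for }0\le j\le n .$$

*Proof.* We use a convolution of the kind that appears in Akhiezer's approximation of functions analytic in a strip [21]. Put $y=\operatorname{artanh}(k/n)$, so that $J:=nI(k/n)=ky-n\log\cosh y$. If $J\le1$, take $\nu=G_0+G_1$. Otherwise $ky\ge1$.

Let $P_s(x)=\sum_le^{-|l|s}e^{ilx}\ge0$ be the Poisson kernel. For $|l|\ge k$, the $l$-th Fourier coefficient of $\cos(kx)P_s(x)/\cosh(ks)$ is $e^{-|l|s}$. Hence the even function
$$\Lambda(x)=2\cos(kx)\sum_{r\ge0}(-1)^r\frac{P_{(2r+1)y}(x)}{\cosh((2r+1)ky)}$$
has $l$-th coefficient $1/\cosh(ly)$ for $|l|\ge k$. Its mean modulus is at most $4e^{-ky}/(1-e^{-2})\le5e^{-ky}$.

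Let $H_j=b_{n,j}\circ p$. Passing from $H_j$ to $\operatorname{Re}H_j(\cdot+iy)$ multiplies the $l$-th coefficient by $\cosh(ly)$. Therefore
$$H_j(x)-\frac1{2\pi}\int_{-\pi}^{\pi}\Lambda(v)\operatorname{Re}H_j(x-v+iy)\,dv$$
is a polynomial in $p(x)$ of degree below $k$. Its integral against $G_0-G_1$ vanishes, so
$$\Big|\int b_{n,j}\,d(G_0-G_1)\Big|\le\iint|\Lambda(v)|\,\big|H_j(z(p)-v+iy)\big|\,\frac{dv}{2\pi}\,d(G_0+G_1)(p).$$
By (5), $|H_j(x+iy)|=\cosh^n(y)\,b_{n,j}(u(x))$, where $u(x)=|p(x+iy)|/\cosh y\in[0,1]$.

Let $\nu$ be the image of the measure $\cosh^n(y)\,|\Lambda(v)|\,\frac{dv}{2\pi}\,d(G_0+G_1)(p)$ under the map $(v,p)\mapsto u(z(p)-v)$. It satisfies the required inequalities, and its mass is at most $10e^{-ky}\cosh^ny=10e^{-J}$. ∎

### E.3 The resolution of $k$ moments

For $\Delta>0$ and large $k$, put $z_k=z(\varepsilon)-\Delta/k$ and $\varepsilon_k=p(z_k)$. Then
$$\varepsilon-\varepsilon_k\sim\Delta\sqrt{\varepsilon(1-\varepsilon)}/k .\tag{7}$$
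A *$(k,s)$-pair* consists of laws $G_0,G_1$ that share their first $k$ moments and satisfy $G_0[\varepsilon,1]\ge\alpha+s$ and $G_1(\varepsilon_k,1]\le\alpha'-s$. Put $\gamma=\alpha-\alpha'$.

**Lemma 4.**

*(a) If $\Delta>\kappa$, there is $c_0>0$ with the following property for all large $k$. For all $G_0\in\mathcal G_0$ and $G_1\in\mathcal G_1(\varepsilon_k)$, some polynomial $h$ of degree at most $k$ has $\int_0^1|h'|\le1$ and $\int h\,d(G_0-G_1)\ge c_0$.*

*(b) If $\Delta<\kappa$, there is $s>0$ such that a $(k,s)$-pair exists for all large $k$.*

*(c) We have $0<\kappa<\infty$, and $\kappa\sim2\log(1/\gamma)$ as $\alpha'\uparrow\alpha$.*

Part (c) parallels the approximation of the sign function in [22].

*Proof of (a).* Suppose not. Along a subsequence there are $G_{0,k}\in\mathcal G_0$ and $G_{1,k}\in\mathcal G_1(\varepsilon_k)$ for which the supremum of $\int h\,d(G_{0,k}-G_{1,k})$ over such $h$ tends to zero. Pass to weak limits $\nu_0,\nu_1$ on $[-\infty,\infty]$ of the laws of $k(z(p)-z_k)$. Then $\nu_0[\Delta,\infty]\ge\alpha$ and $\nu_1(0,\infty]\le\alpha'$.

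Let $g$ be a real Schwartz function with $\int g=1$ whose Fourier transform is positive on $(-1,1)$ and zero elsewhere. Put $\Psi(x)=\int_{-\infty}^xg$. For fixed $b\in\mathbb R$, the periodization
$$g_k(v)=k\sum_{l\in\mathbb Z}g\big(k(v-z_k+2\pi l)-b\big)$$
is a trigonometric polynomial of degree at most $k$. Thus $\int_0^z(g_k(v)-g_k(-v))\,dv=h(p(z))$ for a polynomial $h$ of degree at most $k$, and $\int_0^1|h'|\le\|g\|_1$.

Uniformly in $z\in[0,\pi]$,
$$h(p(z))=\Psi(k(z-z_k)-b)+o(1).$$
The main term comes from $l=0$ in $g_k(v)$. Since $z_k\le\pi/2$, the remainder is at most twice the integral of $|g|$ outside $(-kz_k+|b|,\,kz_k-|b|)$.

It follows that $\sigma=\nu_0-\nu_1$ satisfies $\int\Psi(x-b)\,d\sigma(x)=0$ for every $b$. Letting $b\to\pm\infty$ shows that $\sigma$ has no mass at $\pm\infty$. Differentiating in $b$ and taking Fourier transforms gives $\hat\sigma=0$ on $(-1,1)$, and hence on $[-1,1]$.

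Move the common atoms of $\nu_0$ and $\nu_1$ from $+\infty$ to $\Delta$ and from $-\infty$ to $0$. The resulting laws show that $\Delta$ is feasible, a contradiction.

*A separating function.* For (b) and (c), suppose that no $(k,s_k)$-pair exists along a sequence $k\to\infty$, where $0\le s_k\to0$. The two sets of moment vectors are then compact, convex and disjoint. So some polynomial $h_k$ of degree at most $k$ has a larger integral under every admissible $G_0$ than under every admissible $G_1$.

Normalize $h_k$ to have minimum $0$ and maximum $1$ on $[0,1]$. Let $u_k=\min_{[\varepsilon,1]}h_k$ and $a_k=\max_{[0,\varepsilon_k]}h_k$. Testing on two-point laws gives
$$(\alpha+s_k)u_k>\alpha'-s_k+(1-\alpha'+s_k)a_k .$$
The functions $H_k(x)=h_k(p(z_k+x/k))$ are trigonometric sums with frequencies in $[-1,1]$ and values in $[0,1]$. By the growth bound and Montel's theorem, a subsequence converges locally uniformly to an entire function $H$. It satisfies $|H(x+iy)|\le e^{|y|}$, and $0\le H\le1$ on $\mathbb R$. For subsequential limits $a,u$ of $a_k,u_k$,
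$$H\le a\ \text{ on }(-\infty,0],\qquad H\ge u\ \text{ on }[\Delta,\infty),\qquad\alpha u\ge\alpha'+(1-\alpha')a .\tag{8}$$
Since $1-\alpha'\ge\alpha$, this implies
$$u-a\ge\alpha'/\alpha,\qquad a\le\gamma/\alpha,\qquad1-u\le\gamma/\alpha .\tag{9}$$
In particular, $H$ is not constant.

*Proof of (b).* If (b) fails, such an $H$ exists. Take a feasible $\Delta'>\Delta$ with witnesses $\xi_0,\xi_1$. Let $\bar H(x)$ be the average of $H$ over $[x-(\Delta'-\Delta),x]$. The corresponding average of each $H_k$ has the same mean at $\xi_0$ and $\xi_1$. By dominated convergence, $\mathbb E\bar H(\xi_0)=\mathbb E\bar H(\xi_1)$.

We have $\bar H\le a$ on $(-\infty,0]$. Also $\bar H>u$ on $[\Delta',\infty)$, because $H$ is not constant on any interval. Thus (8) gives the contradiction
$$\mathbb E\bar H(\xi_0)>\alpha u\ge\alpha'+(1-\alpha')a\ge\mathbb E\bar H(\xi_1).$$

*Proof of (c).* Let $2b\ge4$ be feasible, with witnesses $\xi_0,\xi_1$. Consider the Kaiser-type kernel
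$$g(x)=\frac{\sin^2\big(\tfrac12\sqrt{x^2-b^2}\big)}{x^2-b^2}.$$
It is entire of exponential type $1$, and nonnegative and integrable on $\mathbb R$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-1,1]$. For $|x|\ge b$ we have $g(x)\le\min\{1/4,(|x|-b)^{-2}\}$, so its integral over that set is at most $2$. On $[-1,1]$ we have $g\ge ce^b/b^2$.

Let $Y$ be an independent variable with density proportional to $g$. Then $\xi_0+Y$ and $\xi_1+Y$ have the same law. Comparing their probabilities of exceeding $b$ gives
$$\gamma\le\mathbb P\{|Y|\ge b\}\le Cb^2e^{-b}.$$
So $\kappa$ is finite, and $\kappa\le(2+o(1))\log(1/\gamma)$.

Now let $\Delta>\kappa$. By (a), no $(k,0)$-pair exists for large $k$, so the function $H$ above exists. Bernstein's inequality $|H'|\le1$ and (9) give $\Delta\ge\alpha'/\alpha$. Hence $\kappa>0$.

Put $b=(\Delta+1)/2$ and $F(\zeta)=H(\zeta+b)-H(\zeta+b-1)$. By (8) and (9), $|F|\le\gamma/\alpha$ on the real half-lines $|x|\ge b$. On their complement in $\mathbb C$, the function $F(\zeta)\exp(-\sqrt{b^2-\zeta^2})$ is analytic. It is bounded, because $\operatorname{Re}\sqrt{b^2-\zeta^2}\ge|\operatorname{Im}\zeta|$. The Phragmén–Lindelöf principle bounds it by $\gamma/\alpha$, so $|F|\le e^b\gamma/\alpha$ on $\mathbb R$.

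Summing $\lceil\Delta\rceil\le2b$ unit increments of $H$ and using (9) gives $\alpha'\le2be^b\gamma$. Letting $\Delta\downarrow\kappa$ yields $\kappa\ge(2-o(1))\log(1/\gamma)$. ∎

### E.4 Completion of the proof

Fix $\beta\in(0,1)$. The function $I$ is convex with $I(0)=0$ and $I(x)\le x^2$. In particular, $d\to\infty$.

*Upper bound.* Let $\Delta>\kappa$ and $k=\lfloor(1-\beta)d\rfloor$. By convexity, $nI(k/n)\le\frac{1-\beta}2\log N$. Lemmas 2 and 4(a) give, for large $n$ and $N$,
$$\|q(G_0)-q(G_1)\|_\infty\ge cN^{-(1-\beta)/2}\ge3r_1\qquad\text{for all }G_0\in\mathcal G_0,\ G_1\in\mathcal G_1(\varepsilon_k).$$
These differences form a compact convex set. By separation, there is one deterministic vector $\lambda$ with $\|\lambda\|_1=1$ such that $\lambda\cdot(q(G_0)-q(G_1))\ge3r_1$ for all such pairs.

Let $Z_j=\sup_\tau|\hat q_j(\tau)-q_j(G_\tau)|$. The function $\hat q_j$ is the empirical distribution function of the $j$-th smallest score of a task. Integrating the DKW bound gives $\mathbb Ee^{NZ_j^2}\le3$. By Jensen's inequality, the same bound holds for $\bar Z=\sum_j|\lambda_j|Z_j$. So with probability at least $1-\delta$,
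$$\bar Z\le\sqrt{\log(3/\delta)/N}<2r_1 .$$

On this event, take any $\tau<\tau^*(\varepsilon_k,\alpha')$. Then $G_\tau\in\mathcal G_1(\varepsilon_k)$, and every $G_0\in\mathcal G_0$ satisfies
$$\|q(G_0)-\hat q(\tau)\|_\infty\ge\lambda\cdot\big(q(G_0)-q(G_\tau)\big)-\bar Z>r_1 .$$
Hence $\hat\tau\ge\tau_{\rm count}\ge\tau^*(\varepsilon_k,\alpha')$. The slack of $\hat\tau$ is therefore at most $\varepsilon-\varepsilon_k$. Use (7), and let $\Delta\downarrow\kappa$ and $\beta\downarrow0$.

*Lower bound.* Consider a problem with one input and two labels, whose scores are $1$ and $2$ regardless of the adaptation set. A task gives the first label with probability $p$, where $p\sim G$. The estimator sees $\bar n=n+t$ labels per task, and their count is sufficient.

Let $0<\Delta<\kappa$ and $k=\lceil(1+\beta)d(\bar n,N)\rceil$. Suppose that an mPAC estimator satisfies (2) with $\eta=\varepsilon-\varepsilon_k$. Then $\mathbb P_G\{\tilde\tau>1\}$ is at most $\delta$ if $G(\varepsilon,1]>\alpha$, and at least $1-\delta$ if $G[\varepsilon_k,1]<\alpha'$. This probability is a polynomial in the moments of $G$. By continuity, the two bounds extend to $\mathcal G_0$ and $\mathcal G_1(\varepsilon_k)$, respectively.

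Take a $(k,s)$-pair $G_0,G_1$ from Lemma 4(b). If $k\ge\bar n$, the two laws generate identically distributed data, a contradiction. Otherwise $d(\bar n,N)<\bar n$, and convexity gives $\bar nI(k/\bar n)\ge\frac{1+\beta}2\log N$. Lemma 3, applied with $\bar n$ trials, supplies a measure $\nu$ of mass $|\nu|\le10N^{-(1+\beta)/2}$. Put
$$G_i'=(1-s)G_i+s\,\nu/|\nu| .$$
Then $G_1'\in\mathcal G_1(\varepsilon_k)$. Also $G_0'\in\mathcal G_0$, because $(1-s)(\alpha+s)\ge\alpha$. The $\chi^2$ divergence between the two laws of one count is at most
$$\sum_j\frac{\big(\int b_{\bar n,j}\,d\nu\big)^2}{(s/|\nu|)\int b_{\bar n,j}\,d\nu}=\frac{|\nu|^2}s=o(1/N),$$
with $0/0$ read as $0$. The total variation between the laws of all $N$ counts therefore tends to zero. But it is at least $1-2\delta$, a contradiction.

Since $\tau^*$ is nondecreasing in $\varepsilon$, (2) also fails for every smaller $\eta$. So the slack is at least $\varepsilon-\varepsilon_k$ for large $n$ and $N$. Finally, $d(n,N)/n$ is nonincreasing in $n$, which gives $d(\bar n,N)\le(1+t/n)\,d(n,N)$. Use (7), and let $\Delta\uparrow\kappa$ and $\beta\downarrow0$.

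By Theorem 1, this lower bound applies to $\hat\tau$ as well. Lemma 4(c) gives the remaining claims. ∎
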